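# The Price of Monotone Improvement in Countable-state Discounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data an algorithm needs in order to improve monotonically on a discounted Markov decision process (MDP) with countably many states and finitely many actions. Solving the $N$-state truncation gives a policy whose optimality gap is at most a standard error bound $\epsilon_N$, but these policies need not improve with $N$. Lee, Epelman, Romeijn, and Smith gave a simplex algorithm that is monotone and converges in value, under the usual weighted-norm assumptions and one additional assumption. We determine what this guarantee costs.

For rewards in $[0,1]$ and discount factor $\alpha$, we give a simplex algorithm whose gap after reading $N$ states is at most $\sum_{i\ge0}\min\{\epsilon_N,\alpha^i\}\sim\epsilon_N\log_{1/\alpha}(1/\epsilon_N)$. For $\alpha\ge1/2$ and a prescribed deterministic initial policy, this is exactly the best guarantee of any algorithm whose stationary policies are never worse than the initial one in any state. For every $\alpha$ and every fixed function $F$, the logarithmic factor remains necessary when the algorithm may randomize, choose its initial policy, and inspect any $F(N)$ states. When $\epsilon_N$ is of order $\exp(-bN^\theta)$ with $0<\theta\le1$, the unavoidable factor at typical $N$ has growth exponent $\min\{\theta,1-\theta\}$. Finally, the additional assumption cannot be dropped. We construct a computable MDP satisfying the weighted-norm assumptions on which every computable sequence of policies that converges to optimality in value has infinite total decrease in value.

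## 1 Introduction

Markov decision processes (MDPs) with countably many states arise whenever a model places no bound on a stock, a backlog, or a population. An algorithm for such a model has seen only finitely many states at any moment, and it must choose policies without knowing the rest. We consider the discounted reward criterion with finitely many actions. An algorithm is *monotone* if each of its policies is at least as good as the preceding one from every starting state.

Lee, Epelman, Romeijn, and Smith [6] showed that finite data, monotonicity, and convergence to the optimal value are compatible. Their algorithm is a simplex method for a countably-infinite linear program. It allows unbounded rewards under the weighted-norm assumptions of [8], together with an additional assumption that a certain error bound can be computed. They note that the amount of data consumed is an important criterion for comparing it with the older, non-monotone methods, and they leave that comparison open.

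### 1.1 Motivation and Contribution

Two improvements of [6] suggest themselves. One is a monotone algorithm that uses data as efficiently as truncation does. The other is a monotone algorithm that needs only the weighted-norm assumptions. We show that neither exists in general, and we find how closely the first can be approached.

Let $\epsilon_N$ be the error bound for the $N$-state truncation, defined in Section 2.3. Solving the truncation gives an optimality gap of at most $\epsilon_N$. For discount factor $\alpha$, let

$$\Phi(\epsilon)\triangleq\sum_{i=0}^\infty\min\{\epsilon,\alpha^i\}=\epsilon\log_{1/\alpha}(1/\epsilon)+O(\epsilon)\quad\text{as }\epsilon\to0.$$

For rewards in $[0,1]$, we give a simplex algorithm with gap at most $\Phi(\epsilon_N)$ (Theorem 3.2). When $\alpha\ge1/2$ and a deterministic initial policy is prescribed, no monotone algorithm using stationary policies has a better guarantee (Theorem 4.2). The loss can be large. For $\alpha=0.99$ and $\epsilon_N=0.01$, we have $\Phi(\epsilon_N)\approx5.58$.

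Randomization, a free choice of initial policy, and adaptive choice of states do not remove the logarithmic factor (Theorem 4.3). Given any function $F$, there are instances on which a monotone algorithm that inspects $F(N)$ states is still behind the $N$-state truncation by this factor, for all large $N$.

Whether the factor must be paid at every $N$ depends on how fast $\epsilon_N$ decays. For $\epsilon_N$ of order $\exp(-bN^\theta)$, $0<\theta\le1$, its growth exponent is $\theta$ at the worst truncation sizes and $\min\{\theta,1-\theta\}$ at typical ones (Theorem 5.2).

Lastly, the additional assumption of [6] amounts to computability of the one-step expectations of the weight function (Proposition 6.1). Without it, there is a single computable MDP on which no algorithm is both convergent and eventually monotone, even one designed for that MDP (Theorem 6.2).

### 1.2 Literature Review

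Convergence of finite-state truncations, with error bounds, was studied by White [13] and, for unbounded rewards, by Cavazos-Cadena [2]. Ghate and Smith [4] gave a monotone simplex algorithm for non-stationary MDPs, and [6] extended it to countable-state MDPs. Both pivot only when finite data prove that a reduced cost is positive. Our algorithm keeps this principle and uses upper and lower value functions for the test, in the spirit of [5]. Neither [4] nor [6] proves a lower bound on data, and we know of no earlier one that isolates the cost of monotonicity in these models. For finite MDPs, Ye [14] bounded the number of pivots, and Chen and Wang [3] proved lower bounds for algorithms that need not be monotone.

The closest work on improvement under incomplete information is that of Petrik, Chow, and Ghavamzadeh [7]. They require a policy to match a baseline for one initial distribution when the transition probabilities are known approximately. Their comparison test shows that this weaker requirement costs at most a factor of two in our setting (Proposition 2.3). A simplex algorithm cannot take advantage of this, because an improving pivot is automatically monotone in every state.

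Errors that accumulate along a chain of states also appear in the tight examples for approximate policy and value iteration in [1, Example 6.4] and [10]. Those examples concern particular algorithms, whereas our lower bounds cover all monotone ones. Our backward induction resembles the one in Rosenthal's centipede game [9]. Section 6 combines Specker's idea of a computable series with an uncomputable sum [12] with the finite injury method (see [11]).

### 1.3 Organization

Section 2 defines the model and the truncation error. Section 3 presents the simplex algorithm, and Section 4 proves the matching lower bounds. Section 5 treats typical truncation sizes, and Section 6 treats the additional assumption. Section 7 concludes. Three longer proofs are in the appendices.

## 2 Countable-State MDP

### 2.1 Problem Formulation

The states are $\mathcal S=\{1,2,\ldots\}$ and the actions are $\mathcal A=\{1,\ldots,A\}$. Action $a$ in state $s$ earns $r(s,a)$ and leads to state $t$ with probability $p(t|s,a)$. The discount factor is $\alpha\in(0,1)$. We write $(P_ay)(s)=\sum_tp(t|s,a)y(t)$.

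For a policy $\pi$, let $V_\pi$ be its value function, $P^n_\pi$ its $n$-step transition matrix, and $E^s_\pi$ the expectation for the state process $\{S_n\}$ started at $s$. A stationary policy $\sigma$ has reward vector $r_\sigma$. The set of stationary deterministic policies is $\Pi_{SD}$, and $V^\star$ is the optimal value function.

As in [6], we always assume the following.

**Assumption** (cf. Section 6.10 of [8]) *There are a positive function $w$ on $\mathcal S$, constants $\kappa<\infty$ and $\lambda\in[0,1)$, and an integer $J\ge1$ such that:*

**A1** $|r(s,a)|\le w(s)$ *for all $s$ and $a$;*

**A2** $P_aw\le\kappa w$ *for all $a$;*

**A3** $\alpha^JP^J_\pi w\le\lambda w$ *for all Markov deterministic policies $\pi$.*

Let $L\triangleq(1-\lambda)^{-1}\sum_{j<J}(\alpha\kappa)^j\ge1$. An instance also includes an initial distribution $\beta$ that is positive at every state and has $\beta^Tw<\infty$. The *objective value* and the *gap* of a policy are

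$$f(\pi)\triangleq\beta^TV_\pi,\qquad G(\pi)\triangleq\beta^T(V^\star-V_\pi).$$

We call an instance *bounded* if its rewards lie in $[0,1]$. Subtracting $1/2$ from all rewards changes no gap and no comparison of policies. For bounded instances we therefore use $w\equiv1/2$, $\kappa=J=1$, $\lambda=\alpha$, and $L=1/(1-\alpha)$.

### 2.2 Background

**Proposition 2.1** (cf. Section 6.10 of [8]) *Every stationary policy $\sigma$ satisfies $\sum_{n\ge0}\alpha^nP_\sigma^nw\le Lw$, $|V_\sigma|\le Lw$, and $V_\sigma=r_\sigma+\alpha P_\sigma V_\sigma$. Some $\sigma^\star\in\Pi_{SD}$ has $V_{\sigma^\star}=V^\star$, and $V^\star(s)=\max_a\{r(s,a)+\alpha(P_aV^\star)(s)\}$.*

Given $N$, let $\tau\triangleq\min\{n\ge0:S_n>N\}$. Terms multiplied by $\alpha^\tau$ are zero when $\tau=\infty$. Suppose that $|y|$ is at most a multiple of $w$ and that $y\le d+\alpha P_\sigma y$ on $\{1,\ldots,N\}$. Iterating and using $\alpha^nP^n_\sigma w\to0$ gives

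$$y(s)\le E^s_\sigma\Big[\sum_{n<\tau}\alpha^nd(S_n)+\alpha^\tau y(S_\tau)\Big].\tag{1}$$

Equality in the hypothesis gives equality in (1).

The *reduced cost* of $(s,a)$ at $\sigma\in\Pi_{SD}$ is $\gamma_\sigma(s,a)\triangleq r(s,a)+\alpha(P_aV_\sigma)(s)-V_\sigma(s)$. A *pivot* replaces $\sigma(s)$ by $a$. The resulting policy $\sigma'$ satisfies

$$V_{\sigma'}(t)-V_\sigma(t)=\gamma_\sigma(s,a)\sum_{n\ge0}\alpha^nP^n_{\sigma'}(s|t)\quad\text{for all }t\tag{2}$$

(see the proof of Proposition 4.2 of [6]). Thus a pivot that does not decrease $f$ does not decrease the value of any state.

### 2.3 Truncation Error

The value of a state beyond $N$ is known only to lie between $-Lw$ and $Lw$. We measure the effect of this uncertainty by

$$h_N(s)\triangleq2L\max_{\sigma\in\Pi_{SD}}E^s_\sigma[\alpha^\tau w(S_\tau)],\qquad\epsilon_N\triangleq\beta^Th_N>0.$$

For bounded instances, $h_N(s)=L\max_\sigma E_\sigma^s[\alpha^\tau]$. On $\{1,\ldots,N\}$, the function $h_N$ is the optimal value function of a finite discounted MDP. Hence

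$$h_N(s)=\max_a\alpha(P_ah_N)(s)\ \text{ for }s\le N,\qquad h_N(s)=2Lw(s)\ \text{ for }s>N.\tag{3}$$

**Lemma 2.2** *As $N\to\infty$, $h_N\to0$ pointwise and $\epsilon_N\to0$.*

**Proof:** Proposition 2.1 gives $0\le h_N\le2L^2w$. Let $h=\limsup_Nh_N$. By (3), A2, and Fatou's lemma, $h\le\max_a\alpha P_ah$. A policy $\sigma$ that selects maximizing actions satisfies $h\le\alpha^nP^n_\sigma h\le2L^2\alpha^nP_\sigma^nw\to0$. The second claim follows by dominated convergence. □

For $\sigma\in\Pi_{SD}$, let $\underline y_\sigma$ and $\overline y_\sigma$ solve $y=r_\sigma+\alpha P_\sigma y$ on $\{1,\ldots,N\}$, with values $-Lw$ and $Lw$, respectively, beyond $N$. We suppress their dependence on $N$. By (1),

$$\underline y_\sigma\le V_\sigma\le\overline y_\sigma\le\underline y_\sigma+h_N.\tag{4}$$

Let $\pi^N\in\Pi_{SD}$ maximize $\underline y_\sigma$ at all states. It is found by solving a finite MDP. The next proposition is our benchmark. Part (1) is the usual truncation bound, and part (2) uses the comparison test discussed in [7].

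**Proposition 2.3** *(1) $G(\pi^N)\le\epsilon_N$.*

*(2) Suppose that, for $N=1,2,\ldots$, the incumbent $\sigma\in\Pi_{SD}$ is replaced by $\pi^N$ whenever $\beta^T\underline y_{\pi^N}>\beta^T\overline y_\sigma$. Then $f$ never decreases, and the gap after step $N$ is at most $2\epsilon_N$.*

**Proof:** By (4), $V^\star\le\underline y_{\sigma^\star}+h_N\le\underline y_{\pi^N}+h_N\le V_{\pi^N}+h_N$, which proves (1). A replacement increases $f$ by (4). If there is no replacement, then $\beta^TV^\star\le\beta^T\overline y_\sigma+\epsilon_N\le f(\sigma)+2\epsilon_N$. □

## 3 Simplex Algorithm

The algorithm needs one more assumption.

**A4** *The numbers $(P_aw)(s)$ are available as problem data.*

This is automatic for bounded instances, and Section 6 relates it to the additional assumption of [6]. Under A4, each tail $\sum_{t>N}p(t|s,a)w(t)$ is obtained by subtracting a finite sum from $(P_aw)(s)$. Round $N$ below therefore uses finitely many numbers, all belonging to the first $N$ states.

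**A simplex algorithm with interval tests**

1. Initialize: Fix any finitely described $\sigma\in\Pi_{SD}$ and set $N:=1$.
2. Round $N$: While some $s\le N$ and $a\in\mathcal A$ satisfy
$$r(s,a)+\alpha(P_a\underline y_\sigma)(s)>\overline y_\sigma(s),\tag{5}$$
choose any such pair, set $\sigma(s):=a$, and recompute $\underline y_\sigma$ and $\overline y_\sigma$.
3. Set $\sigma_N:=\sigma$ and $N:=N+1$, and go to Step 2.

**Lemma 3.1** *Every pivot has a positive reduced cost, and every round terminates.*

**Proof:** By (4), inequality (5) implies $\gamma_\sigma(s,a)>0$. By (2), the algorithm is monotone and never repeats a policy. Only $A^N$ policies can occur in round $N$. □

**Theorem 3.2** *Under A1–A4, for all $N\ge1$ and all integers $j\ge0$,*

$$G(\sigma_N)\le(jJ+\iota)\epsilon_N+2L\lambda^j\beta^Tw,$$

*where $\iota=0$ if $J=1$ and $\iota=1$ otherwise. In particular, $G(\sigma_N)=O(\epsilon_N\log(1/\epsilon_N))$. For bounded instances, $G(\sigma_N)\le\Phi(\epsilon_N)$.*

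**Proof:** Let $\sigma=\sigma_N$ and $D=V^\star-\underline y_\sigma$. For $s\le N$, test (5) fails at $a=\sigma^\star(s)$. Hence, by (4),

$$D(s)=\big[r(s,a)+\alpha(P_a\underline y_\sigma)(s)-\underline y_\sigma(s)\big]+\alpha(P_aD)(s)\le h_N(s)+\alpha(P_{\sigma^\star}D)(s).\tag{6}$$

We claim that for all $n\ge0$,

$$D\le(n+\iota)h_N+2L\alpha^nP^n_{\sigma^\star}w.\tag{7}$$

For $n=0$, (4) gives $D\le V^\star-V_\sigma+h_N\le2Lw+h_N$. If $J=1$, then $-Lw\le r_\sigma+\alpha P_\sigma(-Lw)$. In that case (1) gives $\underline y_\sigma\ge-Lw$, so $D\le2Lw$.

Suppose (7) holds for $n$. For $s\le N$, substitute it in (6) and use (3) to obtain (7) for $n+1$. For $s>N$, it is enough that $D(s)\le2Lw(s)=h_N(s)$.

Now take $n=jJ$ and use A3 and $G(\sigma)\le\beta^TD$. The asymptotic bound follows by taking the least $j$ with $\lambda^j\le\epsilon_N$. For bounded instances the bound is $j\epsilon_N+\sum_{i\ge j}\alpha^i$, whose minimum over $j$ is $\Phi(\epsilon_N)$. □

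## 4 Lower Bounds

### 4.1 Safe Algorithms

The lower bounds use only bounded instances. An algorithm knows $\alpha$, $A$, and $\beta$, and has unlimited computing power. By *inspecting* a state $s$, it learns $r(s,a)$ and the entire distribution $p(\cdot|s,a)$ for every $a$. It chooses states adaptively, and between inspections it outputs stationary policies, which may be randomized. Its first output $\sigma^1$ comes after finitely many inspections. The algorithm itself may use a random seed.

**Definition 4.1** *An algorithm is* safe *if, on every bounded instance, with probability one, each output $\sigma$ satisfies $V_\sigma\ge V_{\sigma^1}$ in every state.*

Every monotone algorithm in this model is safe. By (2), so is every algorithm that proceeds by pivots that do not decrease $f$, whatever its pivot rule.

### 4.2 Prescribed Initial Policy

**Theorem 4.2** *Let $\alpha\ge1/2$, $A=2$, $0<\epsilon<L$, and $\delta>0$, and fix $\sigma^1\in\Pi_{SD}$. There are a bounded instance and an $N$ with $\epsilon_N\le\epsilon$ such that the following holds with probability one. If a safe algorithm starts from $\sigma^1$, then every policy it outputs before inspecting a state beyond $N$ has gap at least $(1-\delta)\Phi(\epsilon)$.*

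**Proof:** Choose $c\in(0,1)$ with $c^3\ge1-\delta$. Let $\eta=c\epsilon/L<1$, and let $n$ be the least integer with $\alpha^n\le\eta$. The first $N=n+1$ states are $s_0,\ldots,s_{n-1}$ and a sink. Among the remaining states, name $s_n$ and $t_0,\ldots,t_{n-1}$. All states except $s_0,\ldots,s_{n-1}$ are absorbing. Their reward is zero, except at $s_n$, where it is one.

At $s_i$ with $i<n$, the two actions are as follows.

- Action $\sigma^1(s_i)$ *stops*. It earns zero and leads to $t_i$ with probability $q_i=\min\{1,\eta\alpha^{-i-1}\}$, and to the sink otherwise.
- The other action *continues*. It earns $c\min\{1,c\epsilon\alpha^{-i}\}$ and leads to $s_{i+1}$.

From $s_0$, stopping at $s_i$ gives $E[\alpha^\tau]=\alpha^{i+1}q_i\le\eta$. Never stopping gives $\alpha^n\le\eta$. Thus $h_N(s_0)\le c\epsilon$. Choose $\beta$ with $\beta(s_0)\ge c$ and $(1-\beta(s_0))L\le(1-c)\epsilon$. Then $\epsilon_N\le\epsilon$. Always continuing shows that

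$$V^\star(s_0)\ge c\sum_{i<n}\min\{\alpha^i,c\epsilon\}+\sum_{i\ge n}\alpha^i\ge c^2\Phi(\epsilon).$$

Suppose an output $\sigma$ continues with positive probability at some $s_i$, and take the largest such $i$. Change the reward at $t_i$ to one and the reward at $s_n$ to zero. The algorithm has inspected neither state, so with the same seed it also outputs $\sigma$ on the changed instance.

On that instance, $V_\sigma(s_{i+1})=0$, and stopping at $s_i$ is worth $\alpha q_iL=\min\{\alpha L,c\epsilon\alpha^{-i}\}$. Since $\alpha L\ge1$, this exceeds the reward for continuing. Hence $V_\sigma(s_i)<V_{\sigma^1}(s_i)$. There are only finitely many changed instances, so safety implies that this event has probability zero.

Therefore $V_\sigma(s_0)=0$ on the original instance, and $G(\sigma)\ge c^3\Phi(\epsilon)$. □

Theorems 3.2 and 4.2 identify $\Phi$ as the exact minimax guarantee in this setting. In particular, changing many actions at once or using randomized stationary policies gives no better guarantee than pivoting does.

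### 4.3 Arbitrary Initial Policy

The preceding instance defeats one initial policy at one truncation size. We now construct instances that defeat every safe algorithm at all large sizes. They are random, but only the labels of the actions are random, so $\epsilon_N$ is deterministic.

**Theorem 4.3** *Fix $\alpha\in(0,1)$ and $A\ge2$.*

*(1) Let $c_0<(1-1/A)^2$, and let $F:\mathbb N\to\mathbb N$ be any function. There is a random bounded instance on which every safe algorithm satisfies the following with probability one. For all large $N$, every policy output after at most $F(N)$ inspections has gap at least $c_0\Phi(\epsilon_N)$.*

*(2) Let $\omega>0$. There is a random bounded instance with $\epsilon_N=\Theta(N^{-\omega})$ on which, for every safe algorithm, with probability one, the policies output after at most $N$ inspections have gap $\Omega(N^{-\omega}\log N)$.*

The constant in (1) approaches one as $A$ grows, while the upper bound $\Phi(\epsilon_N)$ holds for all $A$.

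**The construction.** Fix $0<c<(1-1/A)^2$. Choose $\phi\in(1/A,1)$ and $\chi\in(0,1)$ with

$$c<(1-\phi)^2(1-\chi).\tag{8}$$

The instance consists of a sink and blocks $k=1,2,\ldots$. Block $k$ has integer parameters $1\le n_k\le k$ and $u_k\ge1$, and a weight $e_k>0$. It contains *layers* $0,\ldots,n_k-1$ of $m_k$ states each, where $m_k=1$ if $n_k=1$ and $m_k=\lceil\log^2(k+1)\rceil$ otherwise. It also contains two *pools*, numbered 0 and 1, of $u_k$ states each. The sink and the pool states are absorbing and have reward zero.

At each layer state, one action is drawn independently and uniformly to be the continuing action. The others stop. In layer $i$ of a block with $n$ layers, they act as follows.

- Continuing earns $c\alpha^{n-i}$ and leads to a uniformly distributed state of layer $i+1$. From the last layer it leads to the sink.
- Stopping earns zero. With probability $q_i=(1-\alpha)\alpha^{n-i-1}$ it leads to a uniformly distributed state of pool $i\bmod2$, and otherwise to the sink.

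The distribution $\beta$ spreads mass $e_k\alpha^{-n_k}$ uniformly over layer 0 of block $k$, and further mass $e_k/k$ uniformly over the whole block. The sink receives the rest. In each application these masses are summable, and a small constant factor $\zeta$ in $e_k$ makes their sum less than one.

The sink is state 1. Layer states receive the even numbers and pool states the remaining odd numbers, each in order of blocks. Put

$$N_k\triangleq1+4\sum_{j<k}u_j,\qquad E_k\triangleq\sum_{j\ge k}e_j.$$

The pool states numbered at most $N_k$ are exactly those of blocks $1,\ldots,k-1$. Let $B_k$ be the total $\beta$-mass of the blocks that have a layer state beyond $N_k$.

**Lemma 4.4** *If $N_k\le N\le N_{k+1}$, then $E_{k+1}\le\epsilon_N\le(1+L/k)E_k+LB_k$.*

**Proof:** Since $h_N\le L$, the blocks counted in $B_k$ contribute at most $LB_k$ to $\epsilon_N$. Consider any other block $j$. If $j<k$, it contributes nothing. If $j\ge k$, the process can leave the truncation only by entering a pool. Since $L\alpha^{i+1}q_i=\alpha^{n_j}$ for every $i$, we have $h_N\le\alpha^{n_j}$ on layer 0. The block therefore contributes at most $e_j+Le_j/j$.

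For $j\ge k+1$, both pools lie beyond $N$. Stopping at once shows that $h_N\ge\alpha^{n_j}$ on layer 0, which gives the lower bound. □

Call block $k$ *unexplored* as long as at most $\chi u_k$ states of each of its pools have been inspected. Let $\bar n\triangleq1/(1-\phi)$.

**Lemma 4.5** *For every safe algorithm, with probability one there is a $k_0$ such that every output $\sigma$ satisfies*

$$G(\sigma)\ge c\sum_k(n_k-\bar n)^+e_k,$$

*where the sum is over the blocks $k\ge k_0$ that are unexplored when $\sigma$ is output.*

**Proof:** In Appendix A.

The intuition is that the first output must guess the labels in all distant blocks. It continues with probability about $1/A$ in each layer, and backward induction prevents any later correction while the block is unexplored.

**Proof of Theorem 4.3:** For (1), we may assume that $F$ is nondecreasing. Choose $c>c_0$, and let $n_k=\lceil\sqrt k\rceil$ and $e_k=\zeta k^{-2}\alpha^{n_k}$. Choose $u_1,u_2,\ldots$ successively, so large that

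$$\chi u_k\ge F(N_k)\quad\text{and}\quad B_{k+1}\le e_{k+1}/(k+1).$$

This is possible because neither the block masses nor the numbering of layer states depends on the pool sizes.

For $k<j\le k+\sqrt k$ we have $e_j\ge\alpha e_k/4$. Thus $E_{k+1}/E_k\to1$. If $N_k\le N\le N_{k+1}$, Lemma 4.4 gives $\epsilon_N=(1+o(1))E_k$. Since $E_k\ge e_k$ and $\log_{1/\alpha}(1/e_k)=(1+o(1))n_k$,

$$\Phi(\epsilon_N)\le(1+o(1))n_kE_k.$$

After at most $F(N)$ inspections, every block $j\ge k+1$ is unexplored. For large $k$, Lemma 4.5 gives $G(\sigma)\ge c(n_k-\bar n)E_{k+1}\ge c_0\Phi(\epsilon_N)$.

For (2), let $n_k=k$, $e_k=\zeta\alpha^{2k}$, and $u_k=\lceil\alpha^{-2k/\omega}\rceil$. Then $N_k=\Theta(u_k)$. The first $2k$ blocks have $O(k^2\log^2k)$ layer states, all numbered below $N_k$ when $k$ is large. Hence $B_k=O(\sum_{j>2k}\alpha^j)=O(e_k)$, and Lemma 4.4 gives $\epsilon_N=\Theta(N^{-\omega})$. Apply Lemma 4.5 to the least $k$ with $\chi u_k\ge N$. It has $n_k=\Theta(\log N)$ and $e_k=\Theta(N^{-\omega})$. □

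## 5 Typical Truncation Sizes

In Theorem 4.3, a long chain of layers is available at every scale of accuracy. When $\epsilon_N$ decreases quickly, the first $N$ states cannot hold that many chains. We show that no other construction avoids this limitation.

For the algorithm of Section 3, let $\rho_N\triangleq G(\sigma_N)/\epsilon_N$. Let

$$W_K\triangleq\max_{x>0}\big|\{N\le K:x\le\epsilon_N\le2x\}\big|$$

be the largest number of truncation sizes up to $K$ that share one scale.

**Theorem 5.1** *Under A1–A4, for every $\xi\in(0,1)$ there is a constant $C$, depending only on $\xi$, $\alpha$, $L$, and $A$, such that*

$$\frac1K\sum_{N=1}^K\rho_N^{\,\xi}\le C\,W_K\quad\text{for all }K.$$

**Proof:** In Appendix B.

**Theorem 5.2** *Let $b>0$, $0<\theta\le1$, and $\delta>0$, and put $\theta'=\min\{\theta,1-\theta\}$.*

*(1) Suppose A1–A4 hold and $\epsilon_N=\Theta(\exp(-bN^\theta))$. Then $\rho_N=O(N^\theta)$, and $\rho_N\le N^{\theta'+\delta}$ outside a set of $N$ of density zero. If $\theta=1$, the upper density of $\{N:\rho_N>x\}$ tends to zero as $x\to\infty$.*

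*(2) For every $\alpha$, there is a random bounded two-action instance with $\epsilon_N=\Theta(\exp(-bN^\theta))$ on which every safe algorithm satisfies the following with probability one. Policies output before any state beyond $N$ is inspected have gap $\Omega(N^{\theta-\delta}\epsilon_N)$ along an infinite sequence of $N$. If $\theta<1$, they have gap $\Omega(N^{\theta'-\delta}\epsilon_N)$ for all large $N$.*

**Proof:** (1) The first claim follows from Theorem 3.2, and it implies the second when $\theta\le1/2$. For $N,N'\le K$ we have $|N^\theta-N'^\theta|\ge\theta K^{\theta-1}|N-N'|$, so $W_K=O(K^{1-\theta})$. Choose $\xi<1$ with $\xi(1-\theta+\delta)>1-\theta$. By Theorem 5.1 and Markov's inequality, only $o(K)$ values $N\in(K/2,K]$ have $\rho_N>N^{1-\theta+\delta}$. This proves the second claim when $\theta>1/2$. If $\theta=1$, the same inequality bounds the upper density in the last claim by $O(x^{-\xi})$.

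(2) Let $\nu=\theta'/\theta$, so that $\nu\le1$ and $1+\nu\le1/\theta$. We may assume that $\delta<1$, and that $\delta<\nu$ if $\theta<1$. Use the construction of Section 4.3 with

$$n_k=\begin{cases}\lceil k^{1-\delta}\rceil&\text{if $k$ is a power of two,}\\ \lceil k^{\nu-\delta}\rceil&\text{otherwise,}\end{cases}\qquad u_k=2\big(\lceil k^{1/\theta}\rceil-\lceil(k-1)^{1/\theta}\rceil\big),$$

and $e_k=\zeta\exp(-8^\theta bk)$. Then $N_k=1+8\lceil(k-1)^{1/\theta}\rceil$, so $N_k\le N\le N_{k+1}$ implies $k=(N/8)^\theta+O(1)$.

The first $2k$ blocks have at most $2k+O(k^{1+\nu-\delta}\log^2k)=2k+o(k^{1/\theta})$ layer states. For large $k$, these are all numbered below $N_k$. Since $n_j=o(j)$, we get $B_k\le2\sum_{j>2k}e_j\alpha^{-n_j}=O(e_k)$. By Lemma 4.4, $\epsilon_N=\Theta(e_k)=\Theta(\exp(-bN^\theta))$.

The pools of block $k+1$ lie beyond $N$, so Lemma 4.5 gives a gap of $\Omega((n_{k+1}-\bar n)^+\epsilon_N)$. When $k+1$ is a power of two, $n_{k+1}=\Omega(N^{\theta-\theta\delta})$. When $\theta<1$, we have $n_{k+1}=\Omega(N^{\theta'-\theta\delta})$ for all $k$. Both exponents are positive and $\theta\delta\le\delta$, so the claims follow. □

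The worst and typical exponents thus coincide for $\theta\le1/2$ and separate for $\theta>1/2$.

## 6 Necessity of the Additional Assumption

We return to unbounded rewards. Call an MDP *computable* if $r$, $p$, and $w$ are rational-valued computable functions and $\alpha,\kappa,\lambda$ are rational.

For $s\le N$, let $g_\sigma(s)=\sum_{n\ge1}\sum_{t>N}\alpha^nP_\sigma^n(t|s)w(t)$. The error bound for reduced costs in [6] is

$$\delta(\sigma,s,a,N)=Lg_\sigma(s)+\alpha L\sum_{t\le N}p(t|s,a)g_\sigma(t)+\alpha L\sum_{t>N}p(t|s,a)w(t).\tag{9}$$

The additional assumption asks for a computable $\bar\delta(s,a,N)$ that dominates (9) for all $\sigma\in\Pi_{SD}$ and tends to zero as $N\to\infty$.

**Proposition 6.1** *A computable MDP satisfying A1–A3 has such a $\bar\delta$ if and only if one algorithm computes $(P_aw)(s)$ to any requested precision from $s$ and $a$.*

**Proof:** If $\bar\delta$ exists, the last term of (9) shows that $\bar\delta/(\alpha L)$ bounds the remainder of the series for $(P_aw)(s)$.

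Conversely, Proposition 2.1 applied at time $\tau$ gives $g_\sigma(s)\le LE^s_\sigma[\alpha^\tau w(S_\tau)]\le h_N(s)/2$. By (3) and $L\ge1$,

$$\delta(\sigma,s,a,N)\le\tfrac L2h_N(s)+\tfrac L2\alpha(P_ah_N)(s)\le Lh_N(s).$$

We can approximate $h_N(s)$ to any precision from the finite system (3). Let $\bar\delta$ be a rational upper bound within $1/N$ of $Lh_N(s)$. It tends to zero by Lemma 2.2. □

Call a sequence of stationary policies *computable* if the probability that $\sigma^k$ chooses $a$ in state $s$ is a rational-valued computable function of $(k,s,a)$.

**Theorem 6.2** *For every rational $\alpha\in(0,1)$, there is a computable two-action MDP satisfying A1–A3 with $w(s)=s$ for which the following hold with $\beta(s)=2^{-s}$.*

*(1) Some computable sequence in $\Pi_{SD}$ has $G(\sigma^k)\to0$.*

*(2) Every computable sequence of stationary policies with $G(\sigma^k)\to0$ satisfies*

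$$\sum_{k=1}^\infty\big(f(\sigma^k)-f(\sigma^{k+1})\big)^+=\infty.$$

**Proof:** In Appendix C.

Part (2) excludes even algorithms that change many actions at once, seek monotonicity only in $f$, and tolerate a summable sequence of decreases.

## 7 Discussion and Future Research

When one-step expectations of the weight function are available, monotonicity in the objective costs at most a factor of two over the truncation bound. Monotonicity in every state costs a logarithmic factor in the worst case, and every simplex algorithm is subject to that cost. When those expectations cannot be computed, either kind of monotonicity can be incompatible with convergence.

Our bounds concern data, and we make no claim that the rounds of our algorithm use few pivots. The lower bounds concern stationary policies and general instances. An algorithm that knows it faces a particular inventory or queueing model may do better. It also remains open to find the best constant in Theorem 4.3(1) for a fixed number of actions. Our results place it between $(1-1/A)^2$ and one.

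## References

[1] D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[2] R. Cavazos-Cadena. Finite-state approximations for denumerable state discounted Markov decision processes. *Applied Mathematics and Optimization*, 14:1–26, 1986.

[3] Y. Chen and M. Wang. Lower bound on the computational complexity of discounted Markov decision problems. arXiv:1705.07312, 2017.

[4] A. Ghate and R. L. Smith. A linear programming approach to nonstationary infinite-horizon Markov decision processes. *Operations Research*, 61:413–425, 2013.

[5] R. Givan, S. Leach, and T. Dean. Bounded-parameter Markov decision processes. *Artificial Intelligence*, 122:71–109, 2000.

[6] I. Lee, M. A. Epelman, H. E. Romeijn, and R. L. Smith. Simplex algorithm for countable-state discounted Markov decision processes. *Operations Research*, 65:1029–1042, 2017. Statements and numbering are cited from the version of November 16, 2014.

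[7] M. Petrik, Y. Chow, and M. Ghavamzadeh. Safe policy improvement by minimizing robust baseline regret. arXiv:1607.03842, 2016.

[8] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley and Sons, 1994.

[9] R. W. Rosenthal. Games of perfect information, predatory pricing and the chain-store paradox. *Journal of Economic Theory*, 25:92–100, 1981.

[10] B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. arXiv:1211.6898, 2012.

[11] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[12] E. Specker. Nicht konstruktiv beweisbare Sätze der Analysis. *Journal of Symbolic Logic*, 14:145–158, 1949.

[13] D. J. White. Finite-state approximations for denumerable-state infinite-horizon discounted Markov decision processes. *Journal of Mathematical Analysis and Applications*, 74:292–295, 1980.

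[14] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36:593–603, 2011.

## A Proof of Lemma 4.5

Blocks with $n_k=1$ contribute zero to the claimed sum, so we consider only the others. Call a block *balanced* if, in each of its layers, the average probability that $\sigma^1$ continues is at most $\phi$.

We first show that all but finitely many blocks are balanced. Let $\mathcal F_k$ be generated by the seed and the labels of blocks $1,\ldots,k-1$. Let $\mathcal E_k$ be the event that $\sigma^1$ is output before any state of a block $j\ge k$ is inspected. Then $\mathcal E_k\in\mathcal F_k$, and on this event $\sigma^1$ is determined by $\mathcal F_k$.

Given $\mathcal F_k$, on $\mathcal E_k$, the continuation probabilities of $\sigma^1$ in block $k$ are independent, lie in $[0,1]$, and have mean $1/A$. By Hoeffding's inequality,

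$$\Pr\{\mathcal E_k\text{ occurs and block $k$ is not balanced}\}\le k\exp\big(-2m_k(\phi-1/A)^2\big).$$

These bounds are summable, and almost surely $\mathcal E_k$ occurs for all large $k$. By the Borel–Cantelli lemma, almost surely all blocks from some $k_0$ on are balanced.

A *variant* of the instance is obtained by giving reward one to some states of one pool. For fixed labels there are countably many variants. Hence, with probability one, the run with the given seed is safe on the instance and on all its variants. Fix labels and a seed with these properties.

Let $\sigma$ be output while a balanced block with $n$ layers is unexplored. We claim that $\sigma$ and $\sigma^1$ have the same continuation probabilities throughout the block. Otherwise, let $i$ be the last layer in which they differ. Let $s$ be a state of that layer where the probability under $\sigma$ minus that under $\sigma^1$ is $x\ne0$. In the instance and in each variant,

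$$V_\sigma(s)-V_{\sigma^1}(s)=x\,(Q_{\rm cont}-Q_{\rm stop}),\tag{10}$$

where $Q_{\rm cont}$ and $Q_{\rm stop}$ are the values of continuing and of stopping at $s$ and then following $\sigma^1$. In the original instance $Q_{\rm cont}>0=Q_{\rm stop}$, so safety gives $x>0$.

Now give reward one to the uninspected states of pool $i\bmod2$. They form a fraction $\varrho\ge1-\chi$ of the pool. The run up to the output $\sigma$ is unchanged. In this variant,

$$\alpha^iQ_{\rm stop}=\alpha^{i+1}q_i\varrho L=\varrho\alpha^n.$$

Each continuation, including the one at $s$, contributes $c\alpha^n$ to $\alpha^iQ_{\rm cont}$. Every later layer is entered at a uniformly distributed state, so the expected number of continuations is at most $1/(1-\phi)$. A later stop contributes $\varrho\alpha^n$ if its layer has the parity of $i$, and zero otherwise. Reaching such a layer requires continuing in layer $i+1$, which has probability at most $\phi$. By (8),

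$$\alpha^{i-n}(Q_{\rm cont}-Q_{\rm stop})\le\frac c{1-\phi}-(1-\phi)\varrho<0.$$

Together with (10), this contradicts safety on the variant and proves the claim.

Return to the original instance and start uniformly in layer 0. Always continuing earns $nc\alpha^n$, while $\sigma$ earns at most $\bar nc\alpha^n$. The mass $e_k\alpha^{-n_k}$ on layer 0 therefore contributes at least $c(n_k-\bar n)^+e_k$ to the gap. All other contributions are nonnegative, and summing over blocks proves the lemma. □

## B Proof of Theorem 5.1

Let $H=1/(1-\alpha)$. Call a function $v$ *excessive* if $v\ge0$ and $\alpha P_av\le v$ for all $a$. By Proposition 2.1, the optimal value function for a nonnegative reward bounded by a multiple of $w$ is excessive.

Let $v_t$ be the optimal value function for the reward that is one at state $t$ and zero elsewhere. Put $X(t)=\beta^Tv_t$. Every excessive $v$ satisfies

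$$X(t)v(t)\le H\beta^Tv.\tag{11}$$

To see this, start from $\beta$, follow an optimal policy for that reward, and let $T$ be the hitting time of $t$. Then $X(t)\le H\,E[\alpha^T]$. Also, $\alpha^nv(S_n)$ is a nonnegative supermartingale, so $E[\alpha^T]v(t)\le\beta^Tv$.

Define

$$\Delta(t,a)\triangleq V^\star(t)-r(t,a)-\alpha(P_aV^\star)(t)\ge0.$$

Neither $X$ nor $\Delta$ depends on $N$. We will charge the gap in each round to the numbers $X(t)\Delta(t,a)$.

Fix $N$, and let $\sigma=\sigma_N$ and $\ell=V^\star-V_\sigma\ge0$. For $t\le N$,

$$\ell(t)=\Delta(t,\sigma(t))+\alpha(P_\sigma\ell)(t)=\gamma_\sigma(t,\sigma^\star(t))+\alpha(P_{\sigma^\star}\ell)(t).\tag{12}$$

Since test (5) fails, (3) and (4) give, for every $a$,

$$\gamma_\sigma(t,a)\le r(t,a)+\alpha\big(P_a(\underline y_\sigma+h_N)\big)(t)-\overline y_\sigma(t)+h_N(t)\le2h_N(t).$$

Let $d(t)=\min\{\Delta(t,\sigma(t)),2h_N(t)\}$. Choosing between $\sigma(t)$ and $\sigma^\star(t)$ at each state gives a policy $\mu\in\Pi_{SD}$ with $\ell\le d+\alpha P_\mu\ell$ on $\{1,\ldots,N\}$.

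Let $\hat h$ be the optimal value function for the reward $2Lw(s)\mathbf1\{s>N\}$. Proposition 2.1 applied at time $\tau$ shows that $h_N\le\hat h\le Lh_N$. By (1) and $\ell\le2Lw$,

$$\ell\le v\triangleq\hat h+\sum_{t\le N}d(t)v_t.$$

The function $v$ is excessive. Let $M=\beta^Tv/\epsilon_N$, so that $M\ge\max\{1,\rho_N\}$. Put $z_t=X(t)\Delta(t,\sigma(t))/\epsilon_N$.

By (12), $\Delta(t,\sigma(t))\le\ell(t)\le v(t)$, so (11) gives $z_t\le HM$. Applying (11) to $\hat h$ gives $X(t)h_N(t)\le HL\epsilon_N$. Consequently,

$$M\le L+\sum_{t\le N}\min\{z_t,2HL\}\le L+2HL\sum_{t\le N}\min\{z_t,1\}.\tag{13}$$

Let $\psi(z)=\min\{z,z^{\xi-1}\}$, with $\psi(0)=0$. For $0\le z\le HM$ we have $\min\{z,1\}\le(HM)^{1-\xi}\psi(z)$. Substituting in (13) and dividing by $M^{1-\xi}\ge1$ gives

$$\rho_N^{\,\xi}\le M^\xi\le L+2H^2L\sum_{t\le N}\sum_{a}\psi\big(X(t)\Delta(t,a)/\epsilon_N\big).\tag{14}$$

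For fixed $x>0$, each interval $[2^j,2^{j+1}]$ contains $x/\epsilon_N$ for at most $W_K$ values $N\le K$. Hence

$$\sum_{N\le K}\psi(x/\epsilon_N)\le C_\xi W_K,\qquad C_\xi\triangleq\sum_{j\in\mathbb Z}\ \max_{2^j\le z\le2^{j+1}}\psi(z)<\infty.$$

Sum (14) over $N\le K$. Only $KA$ pairs $(t,a)$ occur, and $W_K\ge1$. The theorem follows with $C=L+2H^2LAC_\xi$. □

## C Proof of Theorem 6.2

**The MDP.** Call the multiples of four *decision states*. For each decision state $g$, we will construct rationals $d_t(g)$, computable from $(t,g)$, with

$$d_0(g)=0,\qquad\sum_{t\ge1}|d_t(g)-d_{t-1}(g)|\le1.\tag{15}$$

Let $d(g)=\lim_td_t(g)$.

Every other state $s$ leads to state 1 under both actions. Its reward is $0$, $s$, or $-s$ according as $s\equiv1$, $2$, or $3\pmod4$.

At a decision state $g$, both actions earn zero, and action 1 leads to state 1. Action 2 distributes probability $2^{-t}$ for each $t\ge1$ as follows. Let $u=d_t(g)-d_{t-1}(g)$. Let $s=2^{t+2}+2$ if $u\ge0$, and $s=2^{t+2}+3$ otherwise. State $s$ receives probability $|u|/s<2^{-t}$, and state $4t+1$ receives the rest of $2^{-t}$.

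Each transition probability is a computable rational, and A1 holds with $w(s)=s$. By (15),

$$(P_2w)(g)\le1+\sum_{t\ge1}2^{-t}(4t+1)=10,$$

so A2 holds with $\kappa=10$. After two transitions the process is in state 1, so A3 holds with $J=2$ and $\lambda=\alpha^2$.

At $g$, action 1 is worth zero and action 2 is worth $\alpha d(g)$. If $\sigma^k$ chooses action 2 at $g$ with probability $x_k(g)$, then

$$f(\sigma^k)=\text{constant}+\alpha Z_k,\qquad Z_k\triangleq\sum_g2^{-g}d(g)x_k(g).$$

Taking $x_k(g)=\mathbf1\{d_k(g)>0\}$ proves part (1), by dominated convergence.

For any sequence, $G(\sigma^k)\to0$ implies

$$x_k(g)\to1\ \text{ if }d(g)>0,\qquad x_k(g)\to0\ \text{ if }d(g)<0.\tag{16}$$

A bounded sequence of infinite total variation has infinite total decrease. For part (2), it therefore suffices to meet the following *requirement* for each program $e$ and each integer $m\ge1$:

> If $e$ computes a total function $x_k(g)\in\mathbb Q\cap[0,1]$ satisfying (16), then $\sum_k|Z_{k+1}-Z_k|\ge m$.

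We treat an output outside $\mathbb Q\cap[0,1]$ as a failure to halt.

**One attempt at a requirement.** The construction runs in stages, and $d_t(g)$ is the value held by $g$ after stage $t$. Values stay unchanged unless they are explicitly set. An attempt at $(e,m)$ proceeds as follows.

1. Take a decision state $g$ that has never been used and exceeds all *restraints* declared so far. Put $M=6(m+1)2^g$.
2. For $i=0,\ldots,M$, set the value of $g$ to $(-1)^i/(4M+4)$ and search for an index $k_i>k_{i-1}$, where $k_{-1}=0$. The index must satisfy $x_{k_i}(g)\ge2/3$ if $i$ is even and $x_{k_i}(g)\le1/3$ if $i$ is odd.
3. Choose $\Gamma\ge g$ with $M2^{-\Gamma}\le1$. Wait until $x_{k_i}(g')$ has been computed for all $i\le M$ and all decision states $g'\le\Gamma$.
4. Let $d^\pm$ be the current values, with that of $g$ replaced by $\pm1/2$. Form the two sequences
$$Z_i^\pm=\sum_{g'\le\Gamma}2^{-g'}d^\pm(g')x_{k_i}(g'),\qquad i=0,\ldots,M.$$
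Give $g$ the value $\pm1/2$ whose sequence has the larger total variation, and declare the restraint $\Gamma$.

The difference $Z_i^+-Z_i^-=2^{-g}x_{k_i}(g)$ has total variation at least $2^{-g}M/3=2(m+1)$. The sequence selected in Step 4 therefore has total variation at least $m+1$.

Each state is used by at most one attempt. The changes in its value sum to at most

$$\frac{2M+1}{4M+4}+\Big(\frac12+\frac1{4M+4}\Big)=1,$$

so (15) holds.

**Combining the requirements.** List the requirements in a computable order. A requirement is *ready* at stage $t$ if it has no current attempt, or if the search or computation on which its attempt is waiting finishes within $t$ steps. A completed attempt remains current until it is abandoned.

At stage $t$, the first ready requirement among the first $t$, if there is one, *acts*. It starts or advances its attempt up to the next wait or to completion. All later requirements then abandon their attempts, and the values of their states remain fixed forever. Each stage is a finite computation, so $d_t(g)$ is computable.

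By induction, each requirement acts only finitely often. Once all earlier requirements have stopped acting, it makes one final attempt, and an attempt has finitely many steps.

Suppose that $e$ computes a total function satisfying (16), and consider the final attempt at $(e,m)$. It cannot wait forever in Step 2. If it did, $d(g)$ would have sign $(-1)^i$, and (16) would make the search succeed. It cannot wait forever in Step 3, because $e$ is total. It therefore completes Step 4.

After that, earlier requirements never act, and later ones use only states beyond $\Gamma$. The values used in Step 4 are thus the final values $d(g')$ for all $g'\le\Gamma$. States beyond $\Gamma$ change each of the $M$ increments of $Z_{k_0},\ldots,Z_{k_M}$ by at most $2^{-\Gamma}$. Hence

$$\sum_k|Z_{k+1}-Z_k|\ge\sum_{i=1}^M|Z_{k_i}-Z_{k_{i-1}}|\ge(m+1)-M2^{-\Gamma}\ge m.$$

Every requirement is met, which proves part (2). □
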